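# Hardness of learning Bayesian networks of in-degree two via hidden topological orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that fully observed Bayesian networks with binary variables and in-degree two cannot be learned in polynomial time, unless worst-case lattice problems can be approximated within polynomial factors. The learner may output any efficient sampler, and it need only reach total variation distance $1-1/\mathrm{poly}(N)$, where $N$ is the number of variables. It may also be given a graph of maximum degree three that contains the true one. Earlier lower bounds restrict the form of the hypothesis or rely on hidden variables. The in-degree in our result is optimal, since forests can be learned efficiently. The proof embeds a lattice signature scheme in a network so that every intermediate value of the signing computation is observed, and the signing key is stored only in the order of evaluation.

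## 1 Introduction

Bayesian networks are among the most widely used models for high-dimensional distributions. A network on $N$ binary variables with in-degree $d$ has $O(2^dN)$ parameters. Even when its graph is unknown, it can be learned to total variation distance $\varepsilon$ from $\widetilde O(2^dN/\varepsilon^2)$ samples (Canonne et al., 2017). If a topological order is supplied, polynomial time suffices for fixed $d$, because the parents of each node can be selected separately. Without the order, the known algorithms for the full class take exponential time as soon as $d\ge2$. This paper asks whether that cost can be avoided when the goal is only to learn the distribution.

### 1.1 Proper and improper learning

Efficient algorithms exist under structural restrictions. They cover trees (Chow and Liu, 1968; Bhattacharyya et al., 2021), models of bounded treewidth (Narasimhan and Bilmes, 2004; Chechetka and Guestrin, 2007), and networks whose skeleton is a known tree or chordal graph (Choo et al., 2024; Bhattacharyya et al., 2024). Abbeel et al. (2006) treat networks with bounded in-degree, bounded out-degree, and probabilities bounded away from zero. Their output is a factor graph, which need not admit efficient sampling.

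On the negative side, finding an optimal network is NP-hard (Chickering, 1996). Hardness persists in the large-sample limit (Chickering et al., 2004), and under the promise that a small network exists (Bhattacharyya et al., 2025). These are results on *proper* learning, in which the output must be a network obeying a size constraint. They leave room for a learner that returns a denser network, a mixture, an autoregressive model, or some other sampler. Lower bounds against such *improper* learners are known for distributions generated by circuits (Kearns et al., 1994), but they require the internal wires to be hidden.

Hidden wires seem essential to that approach. If all wires are observed, the learner can estimate the joint law of every small set of them, and hence the truth table of every gate. A secret key cannot then be concealed in the gates. To our knowledge, it has remained open whether fully observed networks of bounded in-degree can be learned improperly in polynomial time.

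### 1.2 Our contributions

We answer the question in the negative for learners that output a sampler. The assumption is the standard worst-case one in lattice cryptography, and the result holds at in-degree two.

The proof stores the secret in the topological order. For each intermediate value in a computation, we observe a short public list of shifted copies. The copies satisfy many redundant local identities. One copy in each list can be computed early, and the others can be computed later. The early copies determine the secret, but the joint distribution is almost the same for every consistent choice of them.

We apply this device to a lattice signature scheme, so that each sample contains a signature on a random tag. A good sampler must then sign a tag that it has not seen. Algorithm 1 outlines the reduction.

> **Algorithm 1: Solving a lattice problem with a learner**
>
> 1. **Input:** a random matrix $A$ and a random vector $u$ modulo $q$.
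> 2. Choose a tag $\mu^*$, and build a key with which every other tag can be signed.
> 3. Sign random tags, and expand each signature into a full assignment of the network.
> 4. Run the learner on these assignments, and draw one point from its hypothesis.
> 5. **Output:** if the point contains a signature on $\mu^*$, a short vector $x$ with $Ax=u \pmod q$.

The cryptographic ingredients are known. Trapdoors that vanish at one tag come from Agrawal et al. (2010), Boyen (2010), and Micciancio and Peikert (2012). Our signing procedure is a version of the sampler of Lyubashevsky and Wichs (2015). Signatures were used to rule out the generation of fresh data by Dwork et al. (2009). The new step is to carry out the signing with all wires observed.

Section 2 fixes the learning model and the assumption. Section 3 constructs networks whose order is hidden. Section 4 defines the hard distributions and proves the reduction. Section 5 derives the main theorem and its consequences, and Section 6 describes what remains open. The supporting lemmas are proved in the appendices.

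## 2 Background

### 2.1 Bayesian networks

A distribution $P$ on $\{0,1\}^N$ *factorizes* over a directed acyclic graph (DAG) $D$ on $[N]$ if
$$P(x)=\prod_{j=1}^N P\big(x_j\mid x_{\mathrm{Pa}(j)}\big),$$
where $\mathrm{Pa}(j)$ is the set of parents of $j$. We write $\mathrm{BN}(d)$ for the distributions that factorize over some DAG of in-degree at most $d$. All $N$ coordinates are observed. The *total degree* of a node is its in-degree plus its out-degree, and $d_{\mathrm{TV}}$ denotes total variation distance.

### 2.2 Learning with a generator

Following Kearns et al. (1994), a *generator* for a distribution $Q$ is a Boolean circuit that maps uniform random bits to a draw from $Q$. Any randomized program with a polynomial time bound can be converted into a generator of polynomial size.

**Definition 1.** A *weak learner* receives a directed graph $H$ on $[N]$, with in-degree at most two and total degree at most three. It also receives i.i.d. samples from a distribution $P$ that factorizes over some acyclic subgraph of $H$. For some constant $C$ and all large $N$, with probability at least $N^{-C}$, it must output a generator for a distribution $Q$ satisfying
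$$d_{\mathrm{TV}}(P,Q)\le 1-N^{-C}.$$

An algorithm that learns $\mathrm{BN}(2)$ with a generator in the usual sense is a weak learner, since it can ignore $H$.

### 2.3 Lattice problems

In the *shortest independent vectors problem* $\mathrm{SIVP}_\alpha$, the input is a basis of an $n$-dimensional lattice. The task is to find $n$ linearly independent lattice vectors whose maximum length is within a factor $\alpha$ of the smallest possible.

**Assumption 1.** For no constant $c$ is there a randomized polynomial-time algorithm that solves $\mathrm{SIVP}_{n^c}$ on all inputs.

In the *short integer solution* problem $\mathrm{SIS}(n,m',q,\beta)$ of Ajtai (1996), the input is a uniformly random matrix $\bar A\in\mathbb Z_q^{n\times m'}$. The task is to find $x\in\mathbb Z^{m'}\setminus\{0\}$ with $\bar Ax=0\pmod q$ and $\|x\|_2\le\beta$. We use the following published result, in which $q$ need not be prime.

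**Fact 1** (Micciancio and Regev, 2007). *Let $m',\beta,q$ be polynomially bounded functions of $n$, with $q\ge 8n\sqrt{m'}\,\beta$. There is a randomized polynomial-time reduction from worst-case $\mathrm{SIVP}_\alpha$, with $\alpha=\beta\cdot\widetilde O(\sqrt n)$, to solving $\mathrm{SIS}(n,m',q,\beta)$ with inverse-polynomial probability.*

## 3 Networks with a hidden order

We first show how a redundant system of identities gives rise to a Bayesian network. The observed vector will be a fixed function of a solution of the system, whichever identities were used to generate that solution.

Let $\Omega$ be a finite set. A *word* is a function from $\Omega$ to bit strings of a fixed length. A *rule* consists of a target word, a list of other words called its arguments, and a Boolean circuit. For every $\omega\in\Omega$, the circuit must map the values of the arguments to the value of the target. A *system* is a finite collection of words and rules in which each word is the target of at most two rules.

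The *transcript* $\operatorname{Tr}(\omega)$ lists the bits of all words and the values of all wires in all rules, evaluated at $\omega$. This includes the wires that copy a word to the rules that read it.

**Definition 2.** A *schedule* for a distribution $\nu$ on $\Omega$ is an ordering of the words, together with a set of *source* words, such that:

1. the bits of the source words are mutually independent under $\nu$; and
2. every other word is the target of a rule whose arguments all precede it.

**Lemma 1.** *Given a system, one can construct in polynomial time, with a constant-factor increase in its size, a directed graph $H$ on the coordinates of the transcript. The graph has in-degree at most two and total degree at most three. If $\nu$ has a schedule and $\omega\sim\nu$, then the law of $\operatorname{Tr}(\omega)$ factorizes over an acyclic subgraph of $H$.*

The proof is in Appendix A. Neither $\operatorname{Tr}$ nor $H$ depends on the schedule.

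**Example 1.** Let $b$ be a fair bit, let $p$ be independent and uniform on $\{0,\dots,M-1\}$ with $M$ a power of two, and let $r\in\{0,1\}$ be a secret. Set $z=p+rb$, and take the words $b$, $z$, and $z-b$. Each of the last two can be computed from the other and $b$. If $r=0$, we may take $z$ as a source, and if $r=1$, we may take $z-b$. The secret thus decides which word is available before $b$. Yet the two laws of the transcript are at distance only $1/(2M)$.

In the next section, the bit $b$ is itself computed from the early words. A wrong choice of sources then leads to a circular computation.

## 4 A hard family of networks

Fix an integer $n\ge n_0$, where $n_0$ is a large absolute constant, and a power of two $T\ge n^3$. The number $T$ will bound the sample size of the learner. Define
$$k=1+2\log_2T,\qquad M=32T^6.$$
Let $q$ be obtained by multiplying the primes greater than $k$, in increasing order, until the product is at least $T^9$. Finally, set
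$$\ell=\lceil\log_2q\rceil,\qquad m=3n\ell,\qquad I=\{0,\dots,k\}\times[n\ell],\qquad L=|I|.$$
Appendix B.1 verifies that every prime factor of $q$ is $O(\log T)$, and that
$$T^9\le q\le T^{10},\qquad 8n\le L,\qquad mL\le T. \tag{1}$$

### 4.1 Keys and trapdoors

For $c\in\mathbb Z_q^n$, let $c^{(1)},\dots,c^{(n\ell)}$ be the binary digits of its entries, using representatives in $\{0,\dots,q-1\}$. Let $g_t\in\mathbb Z_q^n$ be the corresponding power of two times a coordinate vector, so that $c=\sum_t c^{(t)}g_t$.

A *tag* is a string $\mu\in\{0,1\}^k$, and we set $\mu_0=1$. Given $\mu$ and $c$, define the bits
$$\gamma_i=\mu_j\,c^{(t)},\qquad i=(j,t)\in I.$$

A *key* is a tuple $\kappa=(A,u,(y_i)_{i\in I})$, where $A\in\mathbb Z_q^{n\times m}$ and $u,y_i\in\mathbb Z_q^n$. Let $\Omega_\kappa$ be the set of triples $(\mu,c,z)$, with $z=(z_i)_{i\in I}$ and $z_i\in\{0,\dots,M\}^m$, that satisfy
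$$\sum_{i\in I}\big(Az_i-\gamma_iy_i\big)=u+c\pmod q. \tag{2}$$
Such a triple plays the role of a signature on $\mu$.

A *trapdoor* for $\kappa$ is a pair $(r,h)$, with $r_i\in\{0,1\}^m$ for $i\in I$ and $h_0,\dots,h_k\in\mathbb Z$, such that
$$y_{(j,t)}=Ar_{(j,t)}+h_jg_t\pmod q,\qquad (j,t)\in I. \tag{3}$$
Write $h(\mu)=1+\sum_{j=0}^kh_j\mu_j$. Equation (3) gives $\sum_i\gamma_iy_i=A\sum_i\gamma_ir_i+(h(\mu)-1)c$. Hence (2) is equivalent to
$$A\sum_{i\in I}(z_i-\gamma_ir_i)=u+h(\mu)\,c\pmod q. \tag{4}$$

When $h(\mu)$ is invertible modulo $q$, the following procedure produces an element of $\Omega_\kappa$.

> $\mathrm{Sign}(r,h,\mu)$:
>
> 1. Draw the vectors $p_i$, for $i\in I$, independently and uniformly from $\{0,\dots,M-1\}^m$.
> 2. Set $c=h(\mu)^{-1}\big(A\sum_ip_i-u\big)\bmod q$.
> 3. Set $z_i=p_i+\gamma_ir_i$ over the integers, and return $(\mu,c,z)$.

The output depends very little on which trapdoor is used.

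**Lemma 2.** *Let $(r,h)$ and $(r',h')$ be trapdoors for the same key, and suppose that $h(\mu)$ and $h'(\mu)$ are invertible modulo $q$. Then the laws of $\mathrm{Sign}(r,h,\mu)$ and $\mathrm{Sign}(r',h',\mu)$ are within total variation distance $2mL/M$.*

A random key also reveals almost nothing about $h$.

**Lemma 3.** *Fix $h$. Draw $A$, $u$, and $r$ independently and uniformly, and define the $y_i$ by (3). Then the law of the key is within total variation distance $\frac12T^{-8}$ of uniform.*

These lemmas are proved in Appendices B.2 and B.3.

We call a pair $(\kappa,r)$ generated as in Lemma 3 with $h=0$ an *honest pair*. In that case $y_i=Ar_i$, and $h(\mu)=1$ for every tag. Let $\nu_{\kappa,r}$ be the law of $\mathrm{Sign}(r,0,\mu)$ for a uniformly random tag $\mu$.

### 4.2 Signing with all wires observed

A direct circuit for $\mathrm{Sign}$ would reveal $r$, since it would contain both $p_i$ and $z_i$. We instead use a system on $\Omega_\kappa$ that depends only on $\kappa$, and is defined for every key.

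**Words.** There are three kinds.

- The tag $\mu$ and the vector $c$, written in binary.
- For $i\in I$, $v\in[m]$, and $e\in\{0,1\}$, the integer
$$Z_{iv}(e)=z_{iv}-e\gamma_i,$$
written in two's complement with $\log_2M+2$ bits.
- For $i\in I$, a row $a\in[n]$, a prime $\rho\mid q$, an index $v\in\{0,\dots,m\}$, and a shift $\tau\in\mathbb Z_\rho$, the residue
$$S_{ia\rho}(v,\tau)=\sum_{w=1}^vA_{aw}z_{iw}-\tau\gamma_i\pmod\rho.$$

**Rules.** There are four kinds.

- **(R1)** Compute $Z_{iv}(e)=Z_{iv}(1-e)+(1-2e)\gamma_i$ from $Z_{iv}(1-e)$, $\mu$, and $c$.
- **(R2)** Compute $S_{ia\rho}(0,0)=0$ with no arguments. For $\tau\ne0$, compute $S_{ia\rho}(0,\tau)=-\tau\gamma_i$ from $\mu$ and $c$.
- **(R3)** For $v\ge1$ and each $e\in\{0,1\}$, compute
$$S_{ia\rho}(v,\tau)=S_{ia\rho}(v-1,\tau-eA_{av})+A_{av}Z_{iv}(e)\pmod\rho.$$
This rule does not read $\mu$ or $c$.
- **(R4)** Compute $c$ by the Chinese remainder theorem from
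$$c_a=\sum_{i\in I}S_{ia\rho}\big(m,\,(y_i)_a\bmod\rho\big)-u_a\pmod\rho,\qquad a\in[n],\ \rho\mid q.$$

The identities in (R1)–(R3) follow by substituting the definitions. The identity in (R4) is equation (2) reduced modulo $\rho$, and it determines $c$ because $q$ is squarefree. Thus every rule is correct on all of $\Omega_\kappa$. Each word is the target of at most two rules.

There are $O\big(Lnm\sum_{\rho\mid q}\rho\big)=n^3(\log T)^{O(1)}$ words. Each rule of type (R1)–(R3) reads at most two bits of $(\mu,c)$ and has size $(\log T)^{O(1)}$. The single rule (R4) has size $nL(\log T)^{O(1)}$. After padding with isolated constant coordinates, the transcript $\operatorname{Tr}_\kappa$ therefore has length
$$N=n^3(\log_2T)^{C_0} \tag{5}$$
for an absolute integer constant $C_0$. Both $\operatorname{Tr}_\kappa$ and the graph $H_\kappa$ of Lemma 1 are computable from $\kappa$ in time polynomial in $N$.

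For an honest pair, let $P_{\kappa,r}$ be the law of $\operatorname{Tr}_\kappa(\omega)$ when $\omega\sim\nu_{\kappa,r}$.

**Lemma 4.** *For every honest pair, $P_{\kappa,r}$ factorizes over an acyclic subgraph of $H_\kappa$. In particular, $P_{\kappa,r}\in\mathrm{BN}(2)$.*

*Proof.* By Lemma 1, it suffices to give a schedule. We order the words in four stages.

1. The sources are $\mu$ and the words $Z_{iv}(r_{iv})=p_{iv}$. Since $M$ is a power of two, their bits are independent, and each bit is either fair or constant.

2. For each $(i,a,\rho)$, put $\tau_v=\sum_{w\le v}A_{aw}r_{iw}\bmod\rho$, and list the words $S_{ia\rho}(v,\tau_v)$ for $v=0,\dots,m$. The first has a rule with no arguments, since $\tau_0=0$. For $v\ge1$, use (R3) with $e=r_{iv}$. Its arguments are the preceding word $S_{ia\rho}(v-1,\tau_{v-1})$ and a source.

3. Since $y_i=Ar_i$, we have $\tau_m=(y_i)_a\bmod\rho$. All arguments of (R4) have therefore been listed, and $c$ comes next.

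4. List the words $Z_{iv}(1-r_{iv})$, using (R1). Then list the remaining words $S_{ia\rho}(v,\tau)$ in increasing order of $v$, using (R2) for $v=0$ and (R3) with $e=0$ for $v\ge1$. ∎

**Remark 1.** The small prime factors of $q$ are what keep the network small. Lemma 2 is useful only when $M$ exceeds the sample size, and the lattice problem is hard only when $q$ exceeds $M$. Listing all shifts modulo $q$ would thus make the network larger than the sample size. Listing them separately modulo each prime costs only a polylogarithmic factor.

### 4.3 The reduction

The next theorem is unconditional. It allows the learner to see the whole key, and it requires success only on average over honest pairs.

**Theorem 1.** *Let $n\ge n_0$, and let $T\ge n^3$ be a power of two. Suppose that an algorithm $\mathcal L$ receives $\kappa$ and $s\le T$ independent samples from $P_{\kappa,r}$, for a random honest pair $(\kappa,r)$. Suppose that, with probability at least $1/T$, it outputs a generator for a distribution $Q$ with*
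$$d_{\mathrm{TV}}(P_{\kappa,r},Q)\le1-1/T.$$
*Then $\mathrm{SIS}(n,m+1,q,32T^7)$ can be solved with probability at least $1/(8T^4)$. The solver uses one run of $\mathcal L$, one run of the generator, and $\mathrm{poly}(T)$ additional time.*

### 4.4 Proof of Theorem 1

**The solver.** Write the input matrix as $[A\mid u]$. Draw a uniformly random tag $\mu^*$, and set
$$h'_0=\sum_{j=1}^k\mu_j^*-1,\qquad h'_j=1-2\mu^*_j\quad(1\le j\le k).$$
Then $h'(\mu)$ is the Hamming distance between $\mu$ and $\mu^*$. It is zero at $\mu^*$. At every other tag it lies in $\{1,\dots,k\}$, so it is invertible modulo $q$.

Draw $r'$ uniformly, and complete $(A,u)$ to a key $\kappa$ using (3) with $(r',h')$. Draw $s$ independent uniform tags $\mu^1,\dots,\mu^s$, and stop if any of them equals $\mu^*$. Otherwise, compute
$$\omega^b=\mathrm{Sign}(r',h',\mu^b),\qquad b=1,\dots,s.$$
Run $\mathcal L$ on $\kappa$ and the transcripts $\operatorname{Tr}_\kappa(\omega^b)$, stopping if it exceeds its time bound or fails to output a generator. Draw a point $X$ from the generator.

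Say that a point of $\{0,1\}^N$ *decodes* if its coordinates for the words $\mu$, $c$, and $Z_{iv}(0)$ spell out an element $(\mu,c,z)$ of $\Omega_\kappa$. Let $\mathcal W$ be the event that the solver does not stop and $X$ decodes with tag $\mu^*$. On $\mathcal W$, set
$$x=\sum_{i\in I}(z_i-\gamma_ir'_i).$$
Since $h'(\mu^*)=0$, equation (4) gives $Ax=u\pmod q$. Thus $(x,-1)$ is a nonzero integer vector in the kernel of $[A\mid u]$ modulo $q$. Its entries have absolute value at most $LM$, so by (1),
$$\|(x,-1)\|_2\le\sqrt{m+1}\,LM\le mLM\le32T^7.$$
It remains to bound the probability of $\mathcal W$ from below.

**An ideal experiment.** Consider the same experiment with two changes. The key comes from an honest pair $(\kappa,r)$ drawn independently of $\mu^*$, and $\omega^b=\mathrm{Sign}(r,0,\mu^b)$. The stopping rule and the event $\mathcal W$ are defined as before.

We couple the two experiments. By Lemma 3, applied for each value of $\mu^*$, the law of $(\mu^*,\kappa)$ is within $\frac12T^{-8}$ of uniform in both. We may therefore make these pairs equal, except with probability $T^{-8}$. When they are equal, draw $r$ and $r'$ from their respective conditional laws. Both $(r,0)$ and $(r',h')$ are then trapdoors for the common key.

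Use the same tags in both experiments. If none equals $\mu^*$, Lemma 2 lets us couple each $\omega^b$ with failure probability at most $2mL/M$. When all these couplings succeed, $\mathcal L$ has the same input in both experiments, and we use the same coins from then on. Consequently,
$$\big|\Pr_{\mathrm{solver}}(\mathcal W)-\Pr_{\mathrm{ideal}}(\mathcal W)\big|\le T^{-8}+\frac{2smL}{M}\le T^{-8}+\frac1{16T^4}\le\frac1{8T^4}. \tag{6}$$

**Success in the ideal experiment.** Here $\mu^*$ is independent of the key, the samples, and the coins. We may thus run $\mathcal L$ and draw $X$ first, and draw $\mu^*$ last. The input to $\mathcal L$ then consists of $\kappa$ and $s$ independent samples from $P_{\kappa,r}$.

Let $F$ be the set of points that decode with a tag outside $\{\mu^1,\dots,\mu^s\}$. The event $\mathcal W$ occurs exactly when $X\in F$ and $\mu^*$ equals the tag of $X$. Hence
$$\Pr_{\mathrm{ideal}}(\mathcal W)=2^{-k}\Pr(X\in F).$$
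Under $P_{\kappa,r}$, every point decodes and the tag is uniform. Since $2^k=2T^2$, every outcome of the samples satisfies
$$P_{\kappa,r}(F)\ge1-\frac{s}{2^k}\ge1-\frac1{2T}.$$
Whenever $\mathcal L$ succeeds, it follows that $Q(F)\ge P_{\kappa,r}(F)-(1-1/T)\ge1/(2T)$. Therefore
$$\Pr_{\mathrm{ideal}}(\mathcal W)\ge\frac1{2T^2}\cdot\frac1T\cdot\frac1{2T}=\frac1{4T^4}.$$
Together with (6), this proves the theorem. ∎

## 5 Consequences for learning

### 5.1 Polynomial-time learners

We can now state the main result.

**Theorem 2.** *Under Assumption 1, there is no polynomial-time weak learner. In particular, $\mathrm{BN}(2)$ cannot be learned with a generator in polynomial time.*

*Proof.* Suppose that a polynomial-time weak learner exists. Choose $C\ge1$ so that Definition 1 holds and the learner uses at most $N^C$ samples. Given $n$, let $T$ be the least power of two with $T\ge n^{4C}$. By (5), we have $N\le n^4$ for large $n$, so $N^C\le T$.

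By Lemma 4, the graph $H_\kappa$ and the distribution $P_{\kappa,r}$ satisfy the promise in Definition 1. Running the learner with $H_\kappa$ therefore gives an algorithm $\mathcal L$ as in Theorem 1. We obtain a polynomial-time algorithm that solves $\mathrm{SIS}(n,m+1,q,\beta)$, where $\beta=32T^7$, with inverse-polynomial probability.

The parameters $m$, $q$, and $\beta$ are polynomially bounded in $n$. By (1),
$$8n\sqrt{m+1}\,\beta\le mL\beta\le32T^8\le q.$$
Fact 1 now gives a polynomial-time algorithm for $\mathrm{SIVP}$ within a polynomial factor, which contradicts Assumption 1. ∎

**Corollary 1.** *Under Assumption 1, the following statements hold.*

1. *For fixed $d$, the class $\mathrm{BN}(d)$ can be learned with a generator in polynomial time if and only if $d\le1$.*
2. *No polynomial-time algorithm outputs, with constant probability for every $P\in\mathrm{BN}(2)$, a generator with $\mathrm{KL}(P\,\|\,Q)=O(\log N)$.*
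3. *Learning with a generator remains hard if the learner is given an undirected graph of maximum degree three, and $P$ is promised to factorize over some acyclic orientation of it.*

*Proof.* For the first statement, the case $d\le1$ follows from the finite-sample analysis of the Chow–Liu algorithm (Bhattacharyya et al., 2021), and the case $d\ge2$ follows from Theorem 2. The second follows from the Bretagnolle–Huber inequality $d_{\mathrm{TV}}(P,Q)\le1-\frac12e^{-\mathrm{KL}(P\|Q)}$.

For the third, take the undirected graph underlying $H$, and orient its edges according to a topological order of the true DAG. The result is a DAG that contains the true one, so $P$ factorizes over it. ∎

### 5.2 Superpolynomial time

In Theorem 1, the parameter $T$ bounds the sample size but not the running time. This gives a quantitative lower bound.

**Corollary 2.** *Suppose that, for some $\delta>0$, a weak learner uses polynomially many samples and runs in time $2^{N^{1/3-\delta}}$. Then $\mathrm{SIVP}$ can be approximated within a polynomial factor in randomized time $2^{o(n)}$.*

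*Proof.* Choose $T$ as in the proof of Theorem 2. Then $N=n^3(\log n)^{O(1)}$, so the learner and its generator both run in time $2^{o(n)}$. The reduction in Fact 1 calls the resulting solver polynomially many times. ∎

### 5.3 Learners that know the density

The probabilities assigned by the hard distributions are easy to approximate from the key. Define
$$f_\kappa(x)=2^{-k}M^{-mL}\cdot\mathbf 1\{x\in\operatorname{Tr}_\kappa(\Omega_\kappa)\}.$$
This function can be evaluated in polynomial time by decoding $x$, checking (2), and recomputing the transcript.

**Lemma 5.** *For every honest pair, $\sum_x|f_\kappa(x)-P_{\kappa,r}(x)|\le T^{-5}$.*

The proof is in Appendix B.4. Since the learner in Theorem 1 receives $\kappa$, all of our lower bounds continue to hold when it is also given a circuit for $f_\kappa$. Thus samples and an accurate formula for the density, taken together, do not suffice to generate new samples.

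## 6 Discussion

Networks of bounded in-degree can be learned from a nearly linear number of samples, and in polynomial time when a topological order is known. We have shown that without the order, learning to sample from them is as hard as approximating worst-case lattice problems. This holds for every representation of the hypothesis that supports efficient sampling, and it begins at the first in-degree not covered by the Chow–Liu algorithm.

Two questions are not settled here. The first concerns hypotheses that can be evaluated but not sampled. Lemma 5 shows that our distributions are easy in that sense, so a lower bound would need a different family. The second concerns noise. Our conditional probabilities lie in $\{0,\frac12,1\}$. Strict positivity alone does not help, since flipping each node with probability $2^{-N}$ changes the law of polynomially many samples by a negligible amount. A constant level of noise, however, would reveal which rule feeds each word. We do not know whether hardness persists when all conditional probabilities are bounded away from zero by a constant.

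## Appendix A. Proof of Lemma 1

Write each circuit using three types of node:

- *constants*, with no parent and at most one child;
- *binary gates*, with two parents and at most one child;
- *copies*, with one parent and at most two children.

Introduce one further node for each bit of each word. If any rule reads that bit, give the node a single child, which is the root of a tree of copies delivering the bit to all such rules. Make each output bit of a rule a separate copy node, whose only child is the corresponding bit of the target word. These steps increase the size by a constant factor.

Let $H$ be the resulting graph, and let the transcript list the values of all its nodes. A word bit has at most two parents, one for each rule targeting its word, and at most one child. Hence $H$ has in-degree at most two and total degree at most three. It may contain directed cycles.

Now fix a schedule for $\nu$. For each word that is not a source, choose a rule as in Definition 2. Form a subgraph $D$ by deleting all arcs into word bits, except those coming from the chosen rules.

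To see that $D$ is acyclic, list the words in the order of the schedule. Place the copy trees of each word directly after that word. Place the nodes of each rule, in their own topological order, directly after the copy trees of its last argument. Rules with no arguments go first. Every chosen rule then precedes its target, so every arc of $D$ points forward.

Each rule is correct on all of $\Omega$. Every node other than a source bit is therefore a fixed function of its parents in $D$. In particular, each non-source word bit equals its unique parent. The source bits have no parents in $D$ and are independent under $\nu$. It follows that the law of the transcript is the product of the marginal laws of the source bits and the deterministic conditional laws of the other nodes. This is a factorization over $D$. ∎

## Appendix B. Proofs for the hard family

### B.1 Size of the parameters

By Chebyshev's estimates, there is a constant $c_1>0$ such that the product of the primes up to $x$ lies between $2^{c_1x}$ and $4^x$, for all $x\ge2$. The product of the primes in $(k,x]$ is therefore at least $2^{c_1x-2k}$, which reaches $T^9$ for some $x=O(\log T)$. Hence every prime factor of $q$ is $O(\log T)$. By the stopping rule, $q\le T^9\cdot O(\log T)\le T^{10}$ for large $T$.

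It follows that $\ell=O(\log T)$. Since $n\le T^{1/3}$,
$$mL=3(k+1)n^2\ell^2=O(T^{2/3}\log^3T)\le T$$
once $n_0$ is large enough. Finally, $L=(k+1)n\ell\ge8n$. ∎

### B.2 Proof of Lemma 2

Fix $\mu$. Let $\Omega(r)$ be the set of triples in $\Omega_\kappa$ with tag $\mu$ such that
$$z_i-\gamma_ir_i\in\{0,\dots,M-1\}^m\quad\text{for all }i\in I.$$
By (4), the procedure $\mathrm{Sign}(r,h,\mu)$ maps each choice of $p=(p_i)$ into $\Omega(r)$. This map is injective, because $p_i=z_i-\gamma_ir_i$ is determined by the output. It is also surjective. Given a triple in $\Omega(r)$, define $p$ by the same formula. Equation (4) and the invertibility of $h(\mu)$ show that step 2 recovers the given $c$, and step 3 then recovers $z$.

Thus $\mathrm{Sign}(r,h,\mu)$ is uniform on $\Omega(r)$, a set of size $M^{mL}$. Likewise, $\mathrm{Sign}(r',h',\mu)$ is uniform on $\Omega(r')$, which has the same size. The distance between the two laws is therefore the probability that $\mathrm{Sign}(r,h,\mu)$ falls outside $\Omega(r')$.

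We have $z_i-\gamma_ir'_i=p_i+\gamma_i(r_i-r'_i)$, and the last term has entries in $\{-1,0,1\}$. The output thus lies in $\Omega(r')$ unless some coordinate of $p$ equals $0$ or $M-1$. This happens with probability at most $2mL/M$. ∎

### B.3 Proof of Lemma 3

This is the leftover hash lemma (Håstad et al., 1999). We give the calculation because $q$ is composite.

For distinct $x,x'\in\{0,1\}^m$, the vector $x-x'$ has an entry equal to $\pm1$. Hence $A(x-x')$ is uniform on $\mathbb Z_q^n$ when $A$ is uniform. For fixed $A$, let $\lambda_A$ be the law of $Ax$ for uniform $x\in\{0,1\}^m$, and let $\Delta(A)$ be its total variation distance from uniform. Counting collisions gives
$$\mathbb E_A\sum_{y}\lambda_A(y)^2\le2^{-m}+q^{-n}.$$
By the Cauchy–Schwarz and Jensen inequalities, and since $2^m\ge q^{3n}$,
$$\mathbb E_A\,\Delta(A)\le\frac12\Big(q^n\,\mathbb E_A\sum_y\lambda_A(y)^2-1\Big)^{1/2}\le\frac12\sqrt{q^n2^{-m}}\le\frac12q^{-n}.$$
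Given $A$ and $u$, the $L$ vectors $y_i$ are independent, and each has law $\lambda_A$ up to a fixed translation. The key is therefore within $\frac12Lq^{-n}$ of uniform. By (1), this is at most $\frac12T^{-8}$. ∎

### B.4 Proof of Lemma 5

By Appendix B.2, $\nu_{\kappa,r}$ is uniform on a subset of $\Omega_\kppa$ of size $2^kM^{mL}$. The map $\operatorname{Tr}_\kappa$ is injective, so $f_\kappa$ agrees with $P_{\kappa,r}$ on the support of the latter. The sum in the lemma therefore equals $\sum_xf_\kappa(x)-1$.

By (4) with $h(\mu)=1$, the map $(\mu,c,z)\mapsto\big(\mu,(z_i-\gamma_ir_i)_i\big)$ is injective on $\Omega_\kappa$. Its values lie in $\{0,1\}^k\times\{-1,\dots,M\}^{mL}$. Hence
$$\sum_xf_\kappa(x)-1\le\Big(1+\frac2M\Big)^{mL}-1\le\frac{4mL}{M}\le T^{-5}.\qquad∎$$

## References

- P. Abbeel, D. Koller, and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. *JMLR*, 2006.
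- S. Agrawal, D. Boneh, and X. Boyen. Efficient lattice (H)IBE in the standard model. *EUROCRYPT*, 2010.
- M. Ajtai. Generating hard instances of lattice problems. *STOC*, 1996.
- A. Bhattacharyya, D. Choo, S. Gayen, and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. *AAAI*, 2025.
- A. Bhattacharyya, S. Gayen, P. G. John, S. Sen, and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv preprint, 2024.
- A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*, 2021.
- X. Boyen. Lattice mixing and vanishing trapdoors: A framework for fully secure short signatures and more. *PKC*, 2010.
- C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing Bayesian networks. *COLT*, 2017. Full version: arXiv:1612.03156.
- A. Chechetka and C. Guestrin. Efficient principled learning of thin junction trees. *NIPS*, 2007.
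- D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data*, Springer, 1996.
- D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 2004.
- D. Choo, J. Q. Yang, A. Bhattacharyya, and C. Canonne. Learning bounded-degree polytrees with known skeleton. *ALT*, 2024.
- C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 1968.
- C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.
- J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
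- V. Lyubashevsky and D. Wichs. Simple lattice trapdoor sampling from a broad class of distributions. *PKC*, 2015.
- D. Micciancio and C. Peikert. Trapdoors for lattices: Simpler, tighter, faster, smaller. *EUROCRYPT*, 2012.
- D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 2007.
- M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. *UAI*, 2004.
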